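# A Short Proof of the Fixed-Point Law of Service Rates in Poisson Networks with Decoupled Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Xu, Wang, Feng, and Quek base their analysis of the age of information in Poisson bipolar networks on one theorem: the distribution of the conditional transmission success probability solves a fixed-point equation and is the limit of an explicit iteration. We give a short proof of both claims for all parameter values with path loss exponent above two. We use the temporal mean-field assumption of that work, together with the spatial independence assumption on which its derivation tacitly relies. Both are imposed slot by slot from empty buffers, and a misprint in the starting value is corrected. The proof rests on the observation that the $n$-th iterate lies, in stochastic order, between the steady state and the state at slot $n$. We also show that *i)* without the spatial assumption the equation is not exact in general, and fails at the default parameters of that work, and *ii)* for some parameters the equation has more than one solution.

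## I. Introduction

The age of information (AoI) on a wireless link depends on the rate at which the link delivers packets. In a large network this rate varies between links, and its distribution is the main unknown. Yang *et al.* describe it by a fixed-point equation [1, Theorem 1], and obtain their AoI expressions by integrating single-queue formulas against the solution. The purpose of this article is to prove that theorem simply, with its hypotheses made explicit.

### A. Background and Motivation

For transmitters that always have packets, Haenggi [2] found the distribution of the conditional success probability by computing its imaginary moments and inverting them. With random traffic, the activity of each interferer depends on its own success probability, and the formula becomes a fixed-point equation. Yang and Quek [3] gave such an equation for cellular networks, along with an iteration started from the activity of the first slot. The analyses in [1] and [4] add the effect of the typical transmitter on its neighbors.

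However, the derivation in [1] leaves two points open. First, it applies the Poisson generating functional as if the activities of the interferers were independent marks. This is an additional assumption, which is stated openly in the related work [5], and [1] itself presents its formulas as approximations. Second, convergence of the iteration is referred to [3] and to Picard's method, without an estimate. A contraction property is asserted in [6] for a related equation with unit buffers, but the equation of [1] does not have this property in general. We know of no earlier complete proof of convergence for it.

### B. Approach and Summary of Results

We read the equation as an identity between random variables, that is, as a recursive distributional equation in the sense of Aldous and Bandyopadhyay [7]. The conditional moment calculations of [1] then reduce to the moments of a minimum, and the equation is visibly monotone. Our results are the following.

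- Under temporal and spatial decoupling (Assumptions 1 and 2), with empty initial buffers and the corrected starting value, we prove the equation and the convergence of the iteration. Both come from one comparison for a single queue. No metric on distributions, Lipschitz estimate, or fixed-point theorem is used.
- Read as an exact identity under Assumption 1 alone, [1, Theorem 1] is false on an explicit range of parameters. The spatial assumption therefore cannot simply be omitted.
- For some parameters the equation has several solutions. It cannot then determine the steady state unless an initial condition is specified.

The transform calculation in Lemma 2 is that of [2], also used in [1]. Monotonicity from an empty start goes back to Loynes [8]. Bordenave, McDonald, and Proutiere [9] used it for mean-field ALOHA, where they also exhibit two fixed points. What we add is the two-sided comparison (18) between the iterates and the transient.

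Section II sets up the model, Section III develops the results, and Section IV concludes. The whole proof of the main theorem consists of Lemmas 1 and 2 and Appendix A.

**Table I: Notation Summary**

| Notation | Definition |
|---|---|
| $\lambda$; $r$ | Density of links; link length |
| $\xi$; $p$ | Arrival probability; channel access probability |
| $\theta$; $\rho$ | Decoding threshold; ratio of transmit power to noise power |
| $\alpha$; $\delta$; $c$ | Path loss exponent; $2/\alpha$; $e^{-\theta r^\alpha/\rho}$ |
| $\mu_{i,t}$; $a_{i,t}$ | Success probability and non-empty probability of link $i$ in slot $t$ |
| $F\preceq G$ | Stochastic order: $F(u)\ge G(u)$ for all $u$ |
| $j$ | $\sqrt{-1}$ |

## II. System Model

Throughout, $\lambda,r,\theta,\rho>0$, $\alpha>2$, and $p,\xi\in(0,1]$.

### A. Network Structure

The transmitters $X_i$ form a planar Poisson point process (PPP) of density $\lambda$. Each has a receiver $y_i$ at distance $r$ in an independent uniform direction. A typical link, indexed by $0$, is added with $y_0$ at the origin.

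Buffers are infinite and initially empty. At the start of each slot $t=1,2,\dots$, every transmitter receives a packet with probability $\xi$. It then transmits with probability $p$ if its buffer is non-empty. A packet sent on link $i$ departs if

$$
\frac{h_{ii}\,r^{-\alpha}}{\sum_{l} h_{li}\|X_l-y_i\|^{-\alpha}+1/\rho}>\theta . \tag{1}
$$

The sum runs over the other transmitting links. The fading gains $h_{li}$ are independent unit exponentials, redrawn in every slot. The order of service does not affect queue lengths and plays no role below.

For $i\ne0$, let $v_i=\|y_i\|/r$. Let $\varphi_i$ be the angle at $y_0$ from $X_0$ to $y_i$, and $\psi_i$ the angle at $y_i$ from $y_0$ to $X_i$. The triples $(v_i,\varphi_i,\psi_i)$ form a PPP on $(0,\infty)\times[0,2\pi)^2$ with intensity

$$
d\Lambda=\frac{\lambda r^2}{2\pi}\,v\,dv\,d\varphi\,d\psi . \tag{2}
$$

Define

$$
g(x)=\frac{p}{1+\|x\|^\alpha/(\theta r^\alpha)},\qquad
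w(v,\psi)=\frac{p}{1+(1+v^2-2v\cos\psi)^{\alpha/2}/\theta}. \tag{3}
$$

By the cosine law, $w_i:=w(v_i,\psi_i)=g(X_i-y_0)$ and $w_i':=w(v_i,\varphi_i)=g(X_0-y_i)$. In integrals against $\Lambda$, the symbol $w$ means $w(v,\psi)$. Since $\alpha>2$,

$$
\int-\ln(1-w)\,d\Lambda\le\lambda\int_{\mathbb R^2}\ln\big(1+\theta r^\alpha\|x\|^{-\alpha}\big)\,dx<\infty . \tag{4}
$$

Hence $\sum_{i\neq0}-\ln(1-w_i)$ has finite mean, and $\prod_{i\neq 0}(1-w_i)>0$ almost surely.

### B. Spatially Interacting Queues

The queues are coupled through (1), and [1] decouples them in two ways. The first is the slot-by-slot form of [1, Assumption 1].

**Assumption 1.** *Given the positions, in slot $t$ a link sees each other link $l$ as non-empty with probability $a_{l,t}$, independently across links and of its own history.*

For a unit exponential $h$ we have $\mathbb P(h>x)=e^{-x}$ and $\mathbb E[e^{-h/D}]=1-1/(1+D)$. Averaging (1) therefore gives the success probability

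$$
\mu_{i,t}=c\prod_{l\ne i}\big(1-g(X_l-y_i)\,a_{l,t}\big). \tag{5}
$$

Here $a_{l,t}$ is the probability that a queue with service probabilities $p\mu_{l,1},p\mu_{l,2},\dots$ is non-empty just after the arrival step of slot $t$.

The second is used, in steady state, in [1, Appendix B]. Link $0$ is regarded as backlogged, so it contributes the factor $1-w_i'$ to the success probability of link $i$. The remaining factors are treated as an independent mark.

**Assumption 2.** *Equation (5) is kept for $i=0$. For $i\ne0$ it is replaced by*

$$
\mu_{i,t}=(1-w_i')\,T_{i,t}, \tag{6}
$$

*where the sequences $(T_{i,t})_{t\ge1}$ are independent copies of $(\mu_{0,t})_{t\ge1}$, independent of the positions.*

This definition is not circular, because $\mu_{0,t}$ involves only $T_{i,1},\dots,T_{i,t-1}$. By induction on $t$, it defines exactly one law for the sequence $(\mu_{0,t})_{t\ge1}$, for every choice of parameters.

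## III. Analysis

We first prove a lemma on a single queue and a lemma on Poisson products. We then state the main theorem and examine its hypotheses. The remaining proofs are in the Appendix.

### A. Preliminaries

Besides elementary probability, we use two classical results.

- *Campbell's formula* [10, Secs. 3.2 and 5.2]. Let $\{x_i\}$ be a PPP with intensity $\Lambda$, and let $f$ be real and $\Lambda$-integrable. Then $\mathbb E[e^{z\sum_i f(x_i)}]=\exp\int(e^{zf}-1)\,d\Lambda$ for every complex $z$ for which the integral converges absolutely. A PPP with independent marks is again a PPP, so the formula also applies to it.
- *Gil-Pelaez inversion* [11]. If a real random variable $Y$ has no atoms, then $\mathbb P(Y\le y)=\frac12-\int_0^\infty \mathrm{Im}\{e^{-j\omega y}\,\mathbb E[e^{j\omega Y}]\}\frac{d\omega}{\pi\omega}$, as an improper integral.

**Lemma 1.** *Consider an initially empty queue. In slot $t$ a packet arrives with probability $\xi$, and a service is then offered with probability $s_t$, all independently. Let $a_t$ be the probability that the queue is non-empty between these two steps, so that $a_1=\xi$.*

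*(i) If $s_1\ge\dots\ge s_t>0$, then $a_t\le a_{t+1}\le\min\{1,\xi/s_t\}$.*

*(ii) If $s_t\downarrow s>0$, then $a_t\uparrow\min\{1,\xi/s\}$.*

*Proof:* Let $A_t$ and $S_t$ be the arrival and service indicators. The queue length after the arrival step satisfies $Q_1=A_1$ and $Q_{t+1}=(Q_t-S_t)^++A_{t+1}$. Thus

$$
\mathbb E[Q_{t+1}]-\mathbb E[Q_t]=\xi-s_ta_t . \tag{7}
$$

(i) We may take $s_{t+1}=s_t$, since this changes neither $a_t$ nor $a_{t+1}$. We have $Q_1\preceq Q_2$ because $Q_2\ge A_2$. The recursion is nondecreasing in the queue length and nonincreasing in the service, so induction gives $Q_1\preceq\dots\preceq Q_{t+2}$. Hence $a_t\le a_{t+1}$, and (7) at time $t+1$ gives $\xi-s_ta_{t+1}\ge0$.

(ii) By (i), $a_t$ increases to a limit $a$, and (7) gives $\mathbb E[Q_t]/t\to\xi-sa$. With $W_t=\sum_{k=1}^t(A_k-S_k)$, the recursion yields $Q_{t+1}=A_{t+1}+W_t-\min_{0\le k\le t}W_k$. The strong law gives $W_t/t\to\xi-s$, so $Q_t/t\to(\xi-s)^+$ almost surely. Since $Q_t\le t$, bounded convergence gives $\xi-sa=(\xi-s)^+$. ∎

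For a sequence $\eta=(\eta^{(k)})_{k\ge1}$ and $u>0$, write

$$
\mathcal G[\eta](u)=\frac12-\int_0^\infty \mathrm{Im}\Big\{u^{-j\omega}\exp\Big(-\frac{j\omega\theta r^\alpha}{\rho}-\frac{\lambda r^2}{2\pi}\sum_{k=1}^\infty\binom{j\omega}{k}(-1)^{k+1}\eta^{(k)}\Big)\Big\}\frac{d\omega}{\pi\omega}. \tag{8}
$$

**Lemma 2.** *Give the links $i\ne0$ independent marks $b_i\in[\xi,1]$, where the law of $b_i$ depends only on $(v_i,\varphi_i)$. Then $Z=c\prod_{i\neq0}(1-w_ib_i)$ has a continuous cumulative distribution function (CDF). This CDF equals $\mathcal G[\eta]$, where*

$$
\eta^{(k)}=\int_0^\infty\!\int_0^{2\pi}w(v,\psi)^k\,d\psi\int_0^{2\pi}\mathbb E[b^k\mid v,\varphi]\,d\varphi\;v\,dv . \tag{9}
$$

*Proof:* By (4), $Z>0$ almost surely. Condition on everything except the angle $\psi_i$ of the link with the smallest $v_i$. Then $Z$ is an at most two-to-one function of this uniform angle, so it has no atoms. Campbell's formula and the binomial series give

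$$
\mathbb E[Z^{j\omega}]=c^{j\omega}\exp\Big(-\int\mathbb E\big[1-(1-wb)^{j\omega}\big]\,d\Lambda\Big)
=c^{j\omega}\exp\Big(-\frac{\lambda r^2}{2\pi}\sum_{k\ge1}\binom{j\omega}{k}(-1)^{k+1}\eta^{(k)}\Big).
$$

To justify termwise integration, note that $\big|\binom{j\omega}{k}\big|=\frac{|\omega|}{k}\prod_{m=1}^{k-1}(1+\omega^2/m^2)^{1/2}\le C_\omega/k$. The series is thus dominated by $-C_\omega\ln(1-w)$, which is integrable by (4). Gil-Pelaez inversion for $\ln Z$ completes the proof. ∎

### B. Distribution of Service Rate

As in [1], define

$$
\mathcal H(v,\varphi)=\frac{\xi}{p}+\frac{\xi}{1-p+(1+v^2-2v\cos\varphi)^{\alpha/2}/\theta}. \tag{10}
$$

For a CDF $F$ on $[0,1]$, put

$$
\eta_F^{(k)}=\int_0^\infty\!\int_0^{2\pi}\Big[1-\frac{\xi}{p\,\mathcal H(v,\psi)}\Big]^k d\psi\int_0^{2\pi}\Big[F\big(\mathcal H(v,\varphi)\big)+\int_{(\mathcal H(v,\varphi),1]}\frac{\mathcal H(v,\varphi)^k}{t^k}F(dt)\Big]d\varphi\;v\,dv . \tag{11}
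$$

The second bracket equals $1$ when $\mathcal H(v,\varphi)\ge1$. With this notation, the fixed-point equation of [1, Theorem 1] reads

$$
F=\mathcal G[\eta_F]. \tag{12}
$$

**Theorem 1.** *Under Assumptions 1 and 2, with empty initial buffers, the limit $\mu_0=\lim_{t\to\infty}\mu_{0,t}$ exists almost surely, and its CDF $F_\theta$ solves (12). Moreover, $F_\theta(u)=\lim_{n\to\infty}F_{\theta,n}(u)$ for every $u>0$, where*

$$
F_{\theta,1}=\mathcal G[\eta_0],\qquad F_{\theta,n+1}=\mathcal G[\eta_{F_{\theta,n}}], \tag{13}
$$

$$
\eta_0^{(k)}=(-1)^{k+1}\binom{\delta-1}{k-1}\frac{2\pi^3\delta\,\theta^\delta\xi^kp^k}{\sin(\pi\delta)} . \tag{14}
$$

*The CDF $F_\theta$ is the stochastically largest solution of (12). The iteration reaches it from every starting CDF $F\succeq F_\theta$ on $[0,1]$.*

*Proof:* See Appendix A. ∎

**Remark 1.** The starting value printed in [1] lacks the factor $(-1)^{k+1}\pi$. The sign is a misprint, since the printed value is negative for $k=2$ although it stands for a moment of the form (9). The sign does appear in [6, Eq. (17)]. The factor $\pi$ does not affect the limit. Omitting it amounts to thinning the interferers to density $\lambda/\pi$ in the first step, which gives a starting CDF $F\succeq F_{\theta,1}\succeq F_\theta$.

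**Remark 2.** The steady-state formulation of [1] is also covered. If the two assumptions are imposed only in steady state, then (12) follows from Step 1 of Appendix A and Lemma 1(ii) with constant $s_t$. Furthermore, the decoupled model exists for all parameters. The convergence of (13) to the largest solution of (12) is therefore a fact about the equation, whatever network it is used to describe.

### C. Special Case Study

The next two results explain the hypotheses of Theorem 1. Neither is used in its proof.

*1) Networks without spatial decoupling:* Under Assumption 1 alone, a steady state is a family of random variables satisfying

$$
\mu_i=c\prod_{l\ne i}\big(1-g(X_l-y_i)a_l\big)\ \text{ for all } i,\qquad a_i=\min\Big\{1,\frac{\xi}{p\mu_i}\Big\}\ \text{ for } i\ne0 . \tag{15}
$$

We allow any $a_0\in[0,1]$, so the typical link may be either backlogged or an ordinary queue.

**Proposition 1.** *Let $p<1$ and $\xi<pc\big(1-\frac{p\theta}{1+\theta}\big)$. For every $\lambda>0$ and every steady state (15), the CDF of $\mu_0$ does not solve (12).*

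*Proof:* See Appendix B. ∎

The default parameters of [1] give $p=0.6$, $\theta=1$, $\xi=0.3$, and $c>0.99$, so they meet this condition. The reason for the failure is that interferers in a cluster saturate one another, whereas (6) ignores their relative positions. The proposition concerns exactness only, and does not contradict the close numerical agreement reported in [1].

*2) Dense networks with light traffic:* Here the equation alone does not determine $F_\theta$.

**Proposition 2.** *Let $p\le1/2$, $\xi=p/1000$, and $c\ge0.6$, and choose $\lambda$ so that $\int w\,d\Lambda=20$. Then (12) has at least two solutions.*

*Proof:* See Appendix C. ∎

For these parameters, $F\mapsto\mathcal G[\eta_F]$ is not a contraction in any metric on the CDFs on $[0,1]$.

## IV. Conclusion

Under temporal and spatial decoupling, the equation of [1] expresses the success probability as a Poisson product built from independent copies of itself. Started from empty buffers, the decoupled network decreases to the largest solution. The iterates are trapped between this transient and its limit, so they converge even when the solution is not unique. Without spatial decoupling the equation is in general only an approximation, and we have not bounded its error.

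## Appendix

### A. Proof of Theorem 1

*Step 1: The equation as a product.* Putting (10) over a common denominator gives

$$
\mathcal H(v,\varphi)=\frac{\xi}{p\,(1-w(v,\varphi))}.
$$

The first bracket in (11) is therefore $w(v,\psi)$. The second is $\mathbb E[\min\{1,\mathcal H(v,\varphi)/T\}^k]$ for $T\sim F$, with the minimum read as $1$ when $T=0$.

Write $H_i=\mathcal H(v_i,\varphi_i)$, and note that $H_i\ge\xi$. By Lemma 2, $\mathcal TF:=\mathcal G[\eta_F]$ is the continuous CDF of

$$
c\prod_{i\ne0}\big(1-w_i\min\{1,H_i/T_i\}\big),\qquad T_i\sim F\text{ independent}. \tag{16}
$$

This product is nondecreasing in each $T_i$. Taking $T_i=F^{-1}(U_i)$ with independent uniforms $U_i$ shows that $F\preceq G$ implies $\mathcal TF\preceq\mathcal TG$.

Let $G_t$ be the CDF of $\mu_{0,t}=c\prod_{i\ne0}(1-w_ia_{i,t})$. Since $a_{i,1}=\xi$, Lemma 2 with $b_i=\xi$ computes $G_1$. The substitution $z=\|x\|^\alpha/(\theta r^\alpha)$ turns (9) into

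$$
\frac{2\pi\xi^k}{r^2}\int_{\mathbb R^2}g(x)^k\,dx=2\pi^2\delta\theta^\delta\xi^kp^k\int_0^\infty\frac{z^{\delta-1}\,dz}{(1+z)^k}=2\pi^2\delta\theta^\delta\xi^kp^k\,\frac{\Gamma(\delta)\Gamma(k-\delta)}{\Gamma(k)} .
$$

This equals (14), because $\Gamma(\delta)\Gamma(1-\delta)=\pi/\sin(\pi\delta)$. Thus $F_{\theta,1}=G_1$ and $F_{\theta,n+1}=\mathcal TF_{\theta,n}$.

*Step 2: The transient.* Every $\mu_{0,t}$ is at least $c\prod_{i\neq0}(1-w_i)>0$. Suppose that $\mu_{0,1}\ge\dots\ge\mu_{0,t}$ almost surely, which is trivial for $t=1$. The copies $T_{i,1},\dots,T_{i,t}$ are then nonincreasing as well. Queue $i$ has service probability $p(1-w_i')T_{i,k}$ in slot $k$, so Lemma 1(i) gives

$$
a_{i,t}\le a_{i,t+1}\le\min\{1,H_i/T_{i,t}\}. \tag{17}
$$

The left inequality gives $\mu_{0,t+1}\le\mu_{0,t}$, which completes the induction. The right inequality, compared with (16), gives $\mathcal TG_t\preceq G_{t+1}$.

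It follows that $\mu_{0,t}\downarrow\mu_0>0$ and $T_{i,t}\downarrow T_i$, where the $T_i$ are independent copies of $\mu_0$, independent of the positions. By Lemma 1(ii), $a_{i,t}\uparrow\min\{1,H_i/T_i\}$. Monotone convergence in $\sum_i-\ln(1-w_ia_{i,t})$ shows that $\mu_0$ equals the product (16). Hence $F_\theta=\mathcal TF_\theta$, which is (12), and $F_\theta$ is continuous.

*Step 3: The comparison.* We claim that for all $n\ge1$,

$$
F_\theta\preceq F_{\theta,n}\preceq G_n . \tag{18}
$$

For $n=1$ this holds because $\mu_0\le\mu_{0,1}$. If it holds for $n$, applying $\mathcal T$ gives $F_\theta\preceq F_{\theta,n+1}\preceq\mathcal TG_n\preceq G_{n+1}$. Since $\mu_{0,n}\to\mu_0$ and $F_\theta$ is continuous, $G_n(u)\to F_\theta(u)$ for every $u$. By (18), $F_{\theta,n}(u)\to F_\theta(u)$.

Finally, each minimum in (16) is at least $\xi$. So every CDF $F$ on $[0,1]$ satisfies $\mathcal TF\preceq F_{\theta,1}$, and hence $\mathcal T^nF\preceq F_{\theta,n}$. If $F$ solves (12), letting $n\to\infty$ gives $F\preceq F_\theta$. If $F\succeq F_\theta$, then $F_\theta\preceq\mathcal T^nF\preceq F_{\theta,n}$, so $\mathcal T^nF\to F_\theta$. ∎

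### B. Proof of Proposition 1

We compare two estimates of $M_m=\mathbb E[(c/\mu_0)^m]$ for large integers $m$. Let $B$ be the disk of radius $r$ about the origin, and put

$$
w_*=\frac{p\theta}{1+\theta},\quad f_m(z)=(1-z)^{-m}-1,\quad I_m=\lambda\int_Bf_m(g(x))\,dx,\quad J_m=\lambda\int_{\mathbb R^2}f_m(g(x))\,dx .
$$

Since $g\le p<1$, the integral $I_m$ is finite. Convexity gives $f_m(bz)\le bf_m(z)$ for $b\in[0,1]$. The function $g$ is integrable and is at most $w_*$ outside $B$, so $J_m-I_m=O((1-w_*)^{-m})$. On the disk of radius $r/2$ we have $g\ge w^*$ for a constant $w^*>w_*$, so $I_m\ge\lambda\pi r^2f_m(w^*)/4$. Thus $I_m$ grows exponentially in $m$, and $J_m/I_m\to1$.

*Lower bound.* Let $N$ be the number of transmitters $X_i\in B$ with $i\ne0$. Any two of these links satisfy $\|X_l-y_i\|\le3r$, and $a_l\ge\xi$ by (15). Each of them therefore has

$$
\mu_i\le\Big(1-\frac{\xi p}{1+3^\alpha/\theta}\Big)^{N-1}.
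$$

Hence there is a constant $N_0$, independent of $m$, such that all of them have $a_i=1$ whenever $N\ge N_0$. In that case $(c/\mu_0)^m\ge\prod_{i\neq0,\,X_i\in B}(1-w_i)^{-m}$. When $N<N_0$, the same product is at most $(1-p)^{-mN_0}$. By Campbell's formula the product has mean $e^{I_m}$, so

$$
M_m\ge e^{I_m}-(1-p)^{-mN_0}. \tag{19}
$$

*Upper bound.* Let $h=\xi/(p(1-w_*))$, so that $h<c$ by hypothesis. The product $\prod_{\|X_i\|>R}(1-w_i)$ tends to $1$ almost surely as $R\to\infty$. For some $R$ it therefore exceeds $h/c$ with positive probability. Independently, the disk of radius $R$ contains no interferer with positive probability. Thus $\mathbb P(\mu_0>h)>0$, and

$$
q:=\tfrac12+\tfrac12\,\mathbb E\big[\min\{1,h/\mu_0\}\big]<1 .
$$

Suppose that the CDF of $\mu_0$ solves (12). Then $\mu_0$ has the law of (16), with marks $b=\min\{1,\mathcal H(v,\varphi)/T\}$ and $T$ distributed as $\mu_0$. When $\cos\varphi\le0$ we have $w(v,\varphi)\le w_*$, so $\mathcal H(v,\varphi)\le h$. For every $v$, the average of $\mathbb E[b\mid v,\varphi]$ over $\varphi$ is therefore at most $q$. Campbell's formula and convexity give

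$$
M_m=\exp\int\mathbb E[f_m(wb)]\,d\Lambda\le\exp\Big(q\int f_m(w)\,d\Lambda\Big)=e^{qJ_m}. \tag{20}
$$

Since $q<1$, $J_m/I_m\to1$, and $I_m/m\to\infty$, the bounds (19) and (20) contradict each other for large $m$. ∎

### C. Proof of Proposition 2

Let $x=10^{-3}$. Since $w\le p\le1/2$, we have $x\le\mathcal H\le2x$.

*The largest solution.* If the marks in Lemma 2 satisfy $\mathbb E[b\mid v,\varphi]\le4x$, Campbell's formula gives

$$
\mathbb E[1/Z]=\frac1c\exp\int\mathbb E\Big[\frac{wb}{1-wb}\Big]d\Lambda\le\frac{e^{0.16}}{c}<2 .
$$

The condition holds for $b=\xi$. It also holds for $b=\min\{1,\mathcal H/T\}$ whenever $\mathbb E[1/T]\le2$. By induction, $\int t^{-1}F_{\theta,n}(dt)\le2$ for every $n$. Markov's inequality and Theorem 1 then give $F_\theta(x)\le2x$.

*A second solution.* Let $L_0$ be the point mass at $0$, and let $L_{n+1}=\mathcal TL_n$. This sequence is stochastically nondecreasing. If $L_n(x)\ge1/2$, each minimum in (16) equals $1$ with probability at least $1/2$. By Campbell's formula, $L_{n+1}$ then has mean at most $e^{-10}$, so $1-L_{n+1}(x)\le e^{-10}/x<1/2$. Hence $L_n(x)\ge1/2$ for all $n$.

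With independent uniforms $U_i$, the variables $L_n^{-1}(U_i)$ increase to independent limits. Their common CDF $L$ satisfies $L(x)\ge1/2$. Since $\sum_i-\ln(1-w_i)<\infty$ almost surely, dominated convergence applies to the logarithm of (16) and gives $L=\mathcal TL$. As $L(x)>F_\theta(x)$, the two solutions differ. ∎
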